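# Smoothing and M-Stationarity for Mathematical Programs with Complementarity Constraints: a Barrier and a Two-Scale Penalty Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothing methods replace the complementarity constraints of a mathematical program by smooth equations. We determine which stationarity conditions they can guarantee when the MPEC linear independence constraint qualification fails. We give one problem, with affine data and two strongly monotone complementarity constraints, on which every smoothing function fails: if the same $C^1$ smoothing curve is used for both constraints, local minimizers of the smoothed problems converge to a point that is not M-stationary. For an arbitrary smoothing by manifolds, the same happens along a subsequence for some problem with $C^\infty$ data. We then remove this barrier by an explicit $C^2$ merit function with a penalty parameter and a sharpness parameter. If the data are $C^2$ and both parameters tend to infinity, every feasible, quasinormal accumulation point of approximate second-order points of the unconstrained penalty problems is M-stationary. This fails if the sharpness parameter stays bounded. Finally, a $C^\infty$ penalty yields asymptotic M-stationarity of feasible accumulation points for constraints given by any closed set.

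**Key Words.** Mathematical programs with equilibrium constraints, smoothing function, M-stationarity, second-order conditions, penalty method, limiting normal cone.

**AMS Subject Classifications.** 90C33, 90C30, 49J53.

## 1 Introduction

We study the mathematical program with equilibrium constraints (MPEC)

$$
\begin{array}{rl}\min\limits_{x,y} & f(x,y)\\ \text{subject to} & g(x,y)\ge 0\\ & 0\le F(x,y)\ \perp\ y\ge 0,\end{array}\tag{1}
$$

where $f$, $g$ and $F$ are smooth maps from $\mathbb R^{n+m}$ to $\mathbb R$, $\mathbb R^l$ and $\mathbb R^m$. A smoothing method replaces the last constraint by equations

$$\psi(y_i,F_i(x,y),\mu)=0,\qquad i=1,\dots,m,\tag{2}$$

and drives $\mu$ to zero.

Jiang and Ralph [8] introduced a class of such functions $\psi$, described by axioms (A1)–(A5), and two SQP methods based on them. Their limit points are piecewise stationary under lower-level nondegeneracy. Without it, they obtain only a Clarke-type condition, now called C-stationarity [18], which allows first-order descent directions. They end by asking for other smoothing functions, both inside and outside their class.

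The usual way to improve on C-stationarity is to solve the smooth subproblems to second order. This gives M-stationarity or, under further hypotheses, piecewise stationarity. It was done for smoothing by Fukushima and Pang [5], for relaxation by Scholtes [19], for penalization by Hu and Ralph [6], and for augmented Lagrangians by Andreani, Secchin and Silva [1]. These results all use the MPEC linear independence constraint qualification (MPEC-LICQ). We ask whether a better smoothing can dispense with it.

For smoothing equations the answer is negative, even if local minimizers are computed exactly.

- One problem with affine data defeats every function in the class of [8], and more generally every $C^1$ smoothing curve applied to both of its complementarity pairs (Theorem 3.3).
- For $C^2$ curves, the failure also occurs without upper-level constraints, at minimizers satisfying the second-order sufficient condition (Theorem 3.4).
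- Different functions for different pairs, or equations that couple the pairs, do not help either. Here the counterexample has $C^\infty$ data, depends on the smoothing, and works along a subsequence (Theorem 3.5).

The reason is geometric. A complementarity pair contributes a convex or a concave corner to the problem, according to the sign of its multipliers. A second-order test reliably detects a rounded concave corner only if it is sharper than the convex corners. An equation has only one curve to use for both purposes.

A penalty function can round the two kinds of corner at different scales, and this gives a positive answer. Section 4 introduces an explicit $C^2$ merit function of this kind. For $C^2$ data, feasible accumulation points of approximate second-order points are M-stationary under quasinormality, which holds in particular for all affine constraints (Theorem 4.3). The subproblems are unconstrained, and the tolerance on negative curvature may tend to infinity. No sign rule stronger than M-stationarity holds for any epi-convergent regularization (Proposition 4.5). Section 5 extends the construction to arbitrary closed sets.

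M-stationarity without the MPEC-LICQ is available by other means. The relaxations of [9, 11] achieve it at exact KKT points, but their feasible sets keep corners, and the conclusion is lost under inexact solution [12]. The methods of [2, 7, 13] keep a complementarity or disjunctive structure in their subproblems. The closest work to ours is that of Wang, Themelis, Markovsky and Patrinos [20], who apply the two-parameter envelope of Lasry and Lions [14] to the complementarity set. They prove C-stationarity, and need an extra assumption on the position of the iterates for M-stationarity. The idea of rounding with two parameters comes from [14, 20]. What we add is that separating the scales makes a weak second-order test sufficient. To our knowledge, M-stationarity has not previously been obtained from inexactly solved, unconstrained $C^2$ subproblems without linear independence.

Section 2 fixes terminology, Section 3 proves the negative results, and Sections 4 and 5 prove the positive ones.

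We write $z=(x,y)$ and $a_-=\max\{-a,0\}$. Norms are Euclidean unless indicated, and $\preceq$ is the semidefinite order. The letter $C$ denotes a constant that may change from line to line.

## 2 Preliminaries on Stationarity

Define

$$\mathcal C=\{(a,b)\in\mathbb R^2_+: ab=0\},\quad \mathcal K_C=\{(a,b):ab\ge0\},\quad \mathcal K_M=\mathbb R^2_+\cup\{(a,b):ab=0\}.$$

For $\lambda=(\xi,\eta,\pi)\in\mathbb R^{l+2m}$ let

$$\mathcal L(z,\lambda)=f(z)-\xi^Tg(z)-\eta^TF(z)-\pi^Ty .$$

We call $\lambda$ *compatible* with a feasible point $z^*$ if $\xi\ge0$, $\xi^Tg(z^*)=0$ and $\pi_iy_i^*=\eta_iF_i(z^*)=0$ for all $i$. It is a *multiplier* if also $\nabla_z\mathcal L(z^*,\lambda)=0$.

**Definition 2.1** *A feasible point is C-stationary if it has a multiplier with $(\pi_i,\eta_i)\in\mathcal K_C$ for all $i$. It is M-stationary if it has one with $(\pi_i,\eta_i)\in\mathcal K_M$ for all $i$.*

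The MPEC-LICQ requires the gradients of all active functions among $g_j,F_i,y_i$ to be linearly independent. The MPEC-MFCQ requires this only of the active $F_i,y_i$, together with a direction that is orthogonal to their gradients and has positive inner product with $\nabla g_j$ for every active $g_j$. We use the following weaker condition, the generalized quasinormality of Kanzow and Schwartz [10].

**Definition 2.2** *A feasible point $z^*$ is quasinormal if there is no nonzero compatible $\lambda$, with all $(\pi_i,\eta_i)\in\mathcal K_M$, such that*

*(i) the function $\xi^Tg+\eta^TF+\pi^Ty$ has zero gradient at $z^*$; and*

*(ii) along some sequence $z^k\to z^*$, each of the products $\xi_jg_j(z^k)$, $\eta_iF_i(z^k)$, $\pi_iy_i^k$ whose coefficient is nonzero is negative.*

The MPEC-MFCQ excludes (i). If $g$ and $F$ are affine, then (i) makes the function vanish identically, which excludes (ii). Quasinormality therefore holds in both cases.

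## 3 A Barrier for Smoothing Equations

### 3.1 Smoothings

**Definition 3.1** *A smoothing of $\mathcal C^m$ is a sequence of sets $\Gamma_k\subset\mathbb R^{2m}$ such that, for some open ball $U$ about the origin:*

**(S1)** *$\Gamma_k\cap U$ is a $C^1$ submanifold without boundary, closed in $U$;*

**(S2)** *$\operatorname{dist}(0,\Gamma_k)\to0$, and every accumulation point in $U$ of a sequence $v^k\in\Gamma_k$ lies in $\mathcal C^m$.*

*If $m=1$ and the manifolds have dimension one, we speak of smoothing curves.*

The $k$th *smoothed problem* is (1) with its last constraint replaced by $(y_i,F_i(z))_{i=1}^m\in\Gamma_k$. Given smoothing curves, we require instead that each pair $(y_i,F_i(z))$ lie on $\Gamma_k$.

Every $\psi$ in the class of [8] gives smoothing curves $\Gamma_k=\{\psi(\cdot,\cdot,\mu_k)=0\}$ whenever $0\ne\mu_k\to0$. Indeed, by (A1) and (A5), $\psi(\cdot,\cdot,\mu_k)$ is $C^1$ with nonzero gradient. By (A1) and (A2), $\psi$ is continuous and $\psi(\cdot,\cdot,0)$ has zero set $\mathcal C$. By (A4), $\psi(a,\cdot,0)$ changes sign at zero for every $a>0$, which gives $\operatorname{dist}(0,\Gamma_k)\to0$.

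**Lemma 3.2** *Let $\ell$ be a linear function on $\mathbb R^{2m}$ with positive coefficients. For large $k$ there are local minimizers $v^k$ of $\ell$ on $\Gamma_k$ with $v^k\to0$. The function $\ell$ vanishes on the tangent space of $\Gamma_k$ at $v^k$.*

**Proof.** Minimize $\ell$ over the intersection of $\Gamma_k$ with a fixed closed ball in $U$ about the origin. By (S2), each accumulation point of the minimizers lies in $\mathcal C^m$ and satisfies $\ell\le0$. It is therefore the origin, and the minimizers are eventually interior to the ball. ∎

### 3.2 Counterexamples with Affine Data

Fix $\alpha\in(0,1)$ and let $\ell(a,b)=\alpha a+(1-\alpha)b$. Our examples have the form

$$F_i=y_i-t_i(x),\qquad f=\sum_ic_i\,\ell(y_i,F_i)+f_0(x),\qquad g=g(x),\tag{3}$$

with $t_i$, $f_0$ and $g$ linear. The lower level is strongly monotone, with solution $y_i=\max\{t_i(x),0\}$. Direct differentiation shows that $\nabla_z\mathcal L=0$ if and only if, for some scalars $\tau_i$,

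$$(\pi_i,\eta_i)=c_i(\alpha,1-\alpha)+\tau_i(1,-1),\qquad \nabla f_0-g'^T\xi=\sum_i\tau_i\nabla t_i.\tag{4}$$

Given smoothing curves, take $v^k$ from Lemma 3.2. The tangent at $v^k$ has direction $(1-\alpha,-\alpha)$, so $t=a-b$ is a local coordinate on $\Gamma_k$. Write the curve locally as $(a_k(t),a_k(t)-t)$, and let $s_k\to0$ be the coordinate of $v^k$. Along the curve, $\ell$ equals

$$\sigma_k(t)=a_k(t)-(1-\alpha)t .$$

This $C^1$ function has a local minimum at $s_k$. Near a point where all pairs equal $v^k$, the smoothed constraints say that $y_i=a_k(t_i(x))$, and the objective becomes $\sum_ic_i\sigma_k(t_i(x))+f_0(x)$.

**Problem Q.** Let $0<\theta<\min\{\alpha,1-\alpha\}$; for example, $\alpha=1/2$ and $\theta=1/4$. In (3) take $n=3$, $m=2$ and

$$t=(x_1,x_2),\quad c=(2,-1),\quad f_0=\theta x_3,\quad g=(x_3-x_1+x_2,\ x_3+x_1-x_2).$$

**Theorem 3.3** *The origin of Problem Q satisfies the MPEC-MFCQ, has a feasible first-order descent direction, and is not M-stationary. For every sequence of smoothing curves, the smoothed problems have local minimizers $z^k$, for all large $k$, that converge to the origin.*

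**Proof.** The gradients of $y_1,y_2,F_1,F_2$ are independent. The $x_3$-direction is orthogonal to them and increases both components of $g$. This proves the MPEC-MFCQ.

At the feasible point with $x=(0,s,|s|)$ we have $f\le(\theta-\min\{\alpha,1-\alpha\})|s|$, which gives descent. By (4), any multiplier satisfies $\xi_1+\xi_2=\theta$ and $\tau_2=\xi_2-\xi_1$. Hence

$$(\pi_2,\eta_2)=-(\alpha,1-\alpha)+\tau_2(1,-1),\qquad|\tau_2|\le\theta.\tag{5}$$

Both components are negative, so the origin is not M-stationary.

Let $z^k$ have $x=(s_k,s_k,0)$ and both pairs equal to $v^k$. Then $z^k\to0$. Since $\sigma_k'(s_k)=0$, all nearby feasible points of the smoothed problem satisfy

$$|\sigma_k(x_1)-\sigma_k(x_2)|\le\tfrac\theta2|x_1-x_2|\le\tfrac\theta2x_3.$$

At these points,

$$f=2\sigma_k(x_1)-\sigma_k(x_2)+\theta x_3\ \ge\ \sigma_k(x_1)+\tfrac\theta2x_3\ \ge\ \sigma_k(s_k)=f(z^k).\qquad∎$$

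The ray through $-(\alpha,1-\alpha)$ is an arbitrary ray in the open negative quadrant, and $\theta$ in (5) can be arbitrarily small. So no such ray can be removed from $\mathcal K_C$ if the resulting sign rule is to be closed and valid for limits of local minimizers.

The next example shows that upper-level constraints are not the cause.

**Problem P.** Let $0<\theta<1/2$. In (3) take $n=2$, $m=3$, $l=0$, $f_0=0$ and

$$t=\big(x_1,\ x_2,\ (1-\theta)x_1+\theta x_2\big),\qquad c=(2\theta^{-2},\ 2\theta^2,\ -1).$$

**Theorem 3.4** *The origin of Problem P has a feasible first-order descent direction and is not M-stationary. Given a sequence of $C^2$ smoothing curves, the following holds for almost every $\alpha$ and every $\theta$. For all large $k$, the smoothed problems have local minimizers with positive definite reduced Hessian, and these converge to the origin.*

**Proof.** At the feasible point with $x=(0,s)$ we have $f\le(2\theta^2-\theta)\min\{\alpha,1-\alpha\}|s|$, which gives descent.

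By (4), $(\tau_1,\tau_2,\tau_3)=\tau(\theta-1,-\theta,1)$ for some $\tau$. Since $\pi_2+\eta_2=2\theta^2>0$, the condition $(\pi_2,\eta_2)\in\mathcal K_M$ forces both components to be nonnegative. That is, $-2\theta(1-\alpha)\le\tau\le2\theta\alpha$. Then

$$\pi_3\le-(1-2\theta)\alpha<0,\qquad \eta_3\le-(1-2\theta)(1-\alpha)<0,$$

so the origin is not M-stationary.

On the open part of $\Gamma_k\cap U$ where $t=a-b$ is a local coordinate, $da/dt$ is a $C^1$ function. Its critical values form a null set by Sard's theorem. Choose $1-\alpha$ outside the union of these null sets over $k$. Since $a_k'(s_k)=1-\alpha$ and $s_k$ minimizes $\sigma_k$ locally, we get $\sigma_k''(s_k)>0$.

At $x=(s_k,s_k)$ all three $t_i$ equal $s_k$, so the reduced gradient vanishes. The reduced Hessian is the quadratic form

$$\sigma_k''(s_k)\Big[c_1d_1^2+c_2d_2^2-\big((1-\theta)d_1+\theta d_2\big)^2\Big].$$

By the Cauchy–Schwarz inequality it is positive definite, because $(1-\theta)^2/c_1+\theta^2/c_2<1$. ∎

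**Remarks.**

(i) For the smoothed Fischer–Burmeister and min functions, $\Gamma_k$ is a hyperbola and no value of $\alpha$ is exceptional. In both problems, inactive bounds on $x$ can be added to make the feasible set compact.

(ii) Problem P with $\alpha=1/2$ also defeats the relaxation $y,F\ge0$, $y_iF_i\le\mu^2$ and the penalty $\rho\,y^TF$ on $y,F\ge0$. Put $u_i=(y_i+F_i)/2$, so that $u_i\ge|t_i|/2$ and $y_iF_i=u_i^2-t_i^2/4$. The two objectives are bounded below by

$$\tfrac12(c_1|x_1|+c_2|x_2|)-\mu-\frac{t_3^2}{8\mu}\qquad\text{and}\qquad\tfrac12(c_1|x_1|+c_2|x_2|)-\frac1{4\rho}-\frac{\rho t_3^2}{4}.$$

Equality holds at $x=0$, $u_1=u_2=0$, with $u_3=\mu$ and $u_3=1/(2\rho)$ respectively. These points are therefore local minimizers, and they tend to the origin.

### 3.3 Arbitrary Smoothings

Let $q(s)=e^{-1/s^2}\sin^2(\pi/s)$, with $q(0)=0$; here $\pi$ is the usual constant. This function is $C^\infty$, has $q'(0)=0$, and has a strict local minimum at each $s=1/j$.

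**Theorem 3.5** *For every $m\ge1$ and every smoothing of $\mathcal C^m$ there is an MPEC with $C^\infty$ data, and with $F$ affine and strongly monotone in $y$, that has the following properties. The origin satisfies the MPEC-MFCQ and is not M-stationary. Along a subsequence, strict local minimizers of the smoothed problems converge to the origin.*

**Proof.** Apply Lemma 3.2 to $\ell(v)=\sum_{i=1}^{2m}v_i$, and choose a subsequence with $\|v^{k_j}\|\le e^{-j}$. Let $\chi$ be a $C^\infty$ function supported in $[-1,1]$ and equal to one near zero. Define

$$\gamma(s)=\sum_j\chi\big(8j^2(s-1/j)\big)\,v^{k_j}.$$

The terms have disjoint supports, and for each $r$ their $r$th derivatives are $O(j^{2r}e^{-j})$. Hence $\gamma$ is $C^\infty$ with $\gamma(0)=\gamma'(0)=0$. It equals $v^{k_j}$ near $s=1/j$.

Let $x=(\bar x,x_0,s)\in\mathbb R^{m+2}$ and $F=y-\bar x$. Then $v=(y_i,F_i)_{i=1}^m$, $x_0$ and $s$ are linear coordinates on $\mathbb R^{n+m}$. Take

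$$f=-\ell(v)+\tfrac12x_0+q(s),$$

with the $4m$ upper-level constraints $x_0\pm(v_i-\gamma_i(s))\ge0$.

The $x_0$-direction verifies the MPEC-MFCQ. For any multiplier at the origin, the components of $\xi$ sum to $1/2$. Every component of $(\pi,\eta)$ is then at most $-1/2$, so the origin is not M-stationary.

Consider the point $(v,x_0,s)=(v^{k_j},0,1/j)$. At nearby feasible points of the $k_j$th smoothed problem we have $x_0\ge\|v-v^{k_j}\|_\infty$. Lemma 3.2 also gives $\ell(v-v^{k_j})=o(\|v-v^{k_j}\|)$. So, close enough to the point,

$$f\ge-\ell(v^{k_j})+\tfrac14x_0+q(s).$$

The point is therefore a strict local minimizer. ∎

## 4 A Two-Scale Penalty Method

### 4.1 Background and the Algorithm

From now on the data are $C^2$. For $\kappa\ge1$ let

$$H_\kappa(a,b)=(a^{-\kappa}+b^{-\kappa})^{-1/\kappa}\quad\text{if }a,b>0,$$

and let $H_\kappa(a,b)=0$ otherwise. Our merit function for $\mathcal C$ is

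$$p_\kappa(a,b)=\tfrac13\big(a_-^3+b_-^3+H_\kappa(a,b)^3\big).\tag{6}$$

It is nonnegative and vanishes exactly on $\mathcal C$. As $\kappa$ grows, its concave ridge in the positive quadrant becomes sharper. Its convex part in the negative quadrant does not change. The penalty function for (1) is

$$\Theta_{\rho,\kappa}(z)=f(z)+\rho\Big[\tfrac13\sum_{j=1}^l\big(g_j(z)_-\big)^3+\sum_{i=1}^mp_\kappa(y_i,F_i(z))\Big].$$

**Algorithm:** `Two-Scale Penalty Method`

**Step 0. (Initialization)** Choose $\rho_k\ge1$, $\kappa_k\ge1$ and $\varepsilon_k>0$ with $\rho_k\to\infty$, $\kappa_k\to\infty$ and $\varepsilon_k\to0$. Set $k:=0$.

**Step 1. (Subproblem)** With $\Theta_k=\Theta_{\rho_k,\kappa_k}$, find $z^k$ such that

$$\|\nabla\Theta_k(z^k)\|\le\varepsilon_k,\qquad\nabla^2\Theta_k(z^k)\succeq-\sqrt{\rho_k}\,I.\tag{7}$$

**Step 2. (Update)** Set $k:=k+1$ and go to Step 1.

No relation between the three rates is required. By Lemma 4.1 below, $\Theta_k$ is $C^2$, so every local minimizer satisfies (7). When its iterates are bounded, the trust-region Newton method of [16] has an accumulation point with zero gradient and positive semidefinite Hessian. It then completes Step 1 in finitely many iterations.

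### 4.2 Multipliers and the Penalty Function

The gradient of $p_\kappa$ need not have the signs required for M-stationarity. The next lemma shows that any deviation produces negative curvature in the same direction.

**Lemma 4.1** *The function $p_\kappa$ is $C^2$. Let $\Delta=|\min\{a,b\}|$. Then $p_\kappa(a,b)\ge\Delta^3/24$, and $\nabla p_\kappa(a,b)=v+\delta$, where:*

*(i) $-v\in\mathcal K_M$. If $v_1\ne0$, then $v_1a>0$ and $|a|\le\Delta$. If $v_2\ne0$, then $v_2b>0$ and $|b|\le\Delta$.*

*(ii) $\Delta^2/8\le\|v\|\le2\Delta^2$ and $\|\delta\|\le\Delta^2$.*

*(iii) If $\Delta>0$, then $\nabla^2p_\kappa(a,b)\preceq2\Delta I-\kappa\Delta^{-3}\delta\delta^T$. If $\Delta=0$, the Hessian is zero.*

**Proof.** First let $a,b>0$. Write $H=H_\kappa(a,b)$, so that $\Delta/2\le H\le\Delta$. Put

$$r_1=H/a,\quad r_2=H/b,\quad\omega_i=r_i^\kappa,\quad e=(r_1,-r_2).$$

Then $0<r_i<1$ and $\omega_1+\omega_2=1$. Differentiation gives

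$$\nabla H=(\omega_1r_1,\omega_2r_2),\qquad\nabla^2H=-\frac{\kappa+1}{H}\,\omega_1\omega_2\,ee^T.$$

In particular $\|\nabla H\|\le1$, and

$$\nabla p_\kappa=H^2\nabla H,\qquad\nabla^2p_\kappa=2H\,\nabla H\nabla H^T-(\kappa+1)H\,\omega_1\omega_2\,ee^T.\tag{8}$$

Both expressions tend to zero at the boundary of the quadrant. So the extension of $H^3$ by zero is $C^2$, and hence so is $p_\kappa$.

Define $v=(H^2r_1,0)$ if $a\le b$, and $v=(0,H^2r_2)$ otherwise. Then

$$\delta=\pm H^2\min\{\omega_1,\omega_2\}\,e.$$

Statements (i) and (ii) follow, since $\|v\|=H^3/\Delta$. Statement (iii) follows from (8), because $\min\{\omega_1,\omega_2\}^2\le\omega_1\omega_2$ and $H\le\Delta$.

Outside the open positive quadrant we have $\Delta=\max\{a_-,b_-\}$. Take $v=-(a_-^2,b_-^2)$ and $\delta=0$. The Hessian is $\operatorname{diag}(2a_-,2b_-)$, and all the statements are immediate. ∎

At a point $z$, let $v^i$, $\delta^i$ and $\Delta_i$ be the quantities of Lemma 4.1 for the pair $(y_i,F_i(z))$. Define the multiplier estimate $\lambda$ by

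$$\xi_j=\rho\,\big(g_j(z)_-\big)^2,\qquad(\pi_i,\eta_i)=-\rho\,v^i.\tag{9}$$

Let $\Delta(z)$ be the largest of the numbers $g_j(z)_-$ and $\Delta_i$. It vanishes exactly at feasible points, and

$$\|\lambda\|\ge\rho\,\Delta(z)^2/8.\tag{10}$$

**Lemma 4.2** *For each compact set $Z$ there is a constant $C$ with the following property. If $z\in Z$, $\rho,\kappa\ge1$ and $\nabla^2\Theta_{\rho,\kappa}(z)\succeq-\sqrt\rho\,I$, then*

$$\|\nabla_z\mathcal L(z,\lambda)-\nabla\Theta_{\rho,\kappa}(z)\|\le C\,\frac{1+\|\lambda\|}{\sqrt\kappa}.$$

**Proof.** Let $J_i$ be the Jacobian of $z\mapsto(y_i,F_i(z))$, and put $b_i=J_i^T\delta^i$ and $\Delta=\Delta(z)$. Then

$$\nabla\Theta_{\rho,\kappa}=\nabla_z\mathcal L+\rho\sum_ib_i .$$

Fix $i$ with $b_i\ne0$. In the Hessian of $\Theta_{\rho,\kappa}$, the terms containing second derivatives of $g$ and $F$ have norm at most $C\rho\Delta^2$. This is at most $C\rho\Delta$ on $Z$. Apply Lemma 4.1(iii) to every pair, and keep the negative term only for pair $i$. Since $\Delta_i\le\Delta$, we obtain

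$$-\sqrt\rho\,I\ \preceq\ \nabla^2\Theta_{\rho,\kappa}\ \preceq\ C(1+\rho\Delta)I-\rho\kappa\Delta^{-3}b_ib_i^T.$$

Evaluating these forms at $b_i/\|b_i\|$ gives $\rho\kappa\Delta^{-3}\|b_i\|^2\le C(\sqrt\rho+\rho\Delta)$. By (10),

$$\|\rho b_i\|^2\le\frac C\kappa\Big[(\rho\Delta^2)^{3/2}+(\rho\Delta^2)^2\Big]\le\frac C\kappa(1+\|\lambda\|)^2 .$$

Take square roots and sum over $i$. ∎

### 4.3 Global Convergence

**Theorem 4.3** *Let $f,g,F$ be $C^2$, and let $z^*$ be an accumulation point of a sequence generated by the algorithm.*

*(i) If $z^*$ is feasible and quasinormal, then it is M-stationary. In particular, a feasible $z^*$ is M-stationary if the MPEC-MFCQ holds there, or if $g$ and $F$ are affine.*

*(ii) If $\{\Theta_k(z^k)\}$ is bounded above, then $z^*$ is feasible.*

*(iii) Suppose that $F_y'$ is everywhere a P-matrix. Suppose also that $g=g(x)$ has concave components and is positive at some point, or that $l=0$. Then $z^*$ is feasible and M-stationary.*

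**Proof.** Pass to a subsequence with $z^k\to z^*$, and let $\lambda^k$ be given by (9). By Lemma 4.2,

$$\|\nabla_z\mathcal L(z^k,\lambda^k)\|\le\varepsilon_k+C\,\frac{1+\|\lambda^k\|}{\sqrt{\kappa_k}}.\tag{11}$$

By Lemma 4.1(i), every $(\pi_i^k,\eta_i^k)$ lies in the closed cone $\mathcal K_M$. If $z^*$ is feasible, then $\Delta(z^k)\to0$, and the same lemma shows that $\lambda^k$ is compatible with $z^*$ for large $k$.

Suppose that $\{\lambda^k\}$ has a bounded subsequence. Then $z^*$ is feasible by (10). Taking a limit in (11) shows that it is M-stationary.

Otherwise we may assume that $\|\lambda^k\|\to\infty$ and $\lambda^k/\|\lambda^k\|\to\lambda\ne0$. Dividing (11) by $\|\lambda^k\|$ gives

$$\nabla(\xi^Tg+\eta^TF+\pi^Ty)(z^*)=0.\tag{12}$$

Each nonzero component of $\lambda$ has the same sign as the corresponding component of $\lambda^k$ for large $k$. By (9) and Lemma 4.1(i), condition (ii) of Definition 2.2 holds along $\{z^k\}$. For feasible $z^*$ this contradicts quasinormality, and (i) is proved.

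For (iii) we exclude the same alternative. The $y$-part of (12) is $F_y'^T\eta+\pi=0$. Hence $\eta_i(F_y'^T\eta)_i=-\eta_i\pi_i\le0$ for every $i$. The P-matrix property gives $\eta=0$, and so $\pi=0$. Thus $\xi\ne0$, and $x^*$ maximizes the concave function $\xi^Tg$. But $\xi_j>0$ implies $g_j(x^*)\le0$, so the maximum is nonpositive. This contradicts the existence of a point where $g>0$.

Finally, (ii) follows from $\Theta_k(z^k)\ge f(z^k)+\rho_k\Delta(z^k)^3/24$. ∎

The bound in (ii) holds if Step 1 returns a point at which $\Theta_k$ is no larger than at a fixed feasible point. Theorem 4.3 applies to Problems P and Q, so the algorithm cannot accumulate at the origin of either.

### 4.4 Sharpness of the Result

**Proposition 4.4** *The conclusion of Theorem 4.3(i) fails, for affine data, after any one of the following changes:*

*(i) the second inequality in (7) is dropped;*

*(ii) the sequence $\{\kappa_k\}$ is bounded;*

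*(iii) the constraint $g\ge0$ is imposed exactly instead of being penalized, even if $z^k$ is a strict local minimizer of the subproblem.*

**Proof.** Take Problem P with $\alpha=1/2$, and use the coordinates $x$ and $u_i=(y_i+F_i)/2$. Then

$$\Theta_{\rho,\kappa}=\sum_iB_i(u_i,t_i),\qquad B_i(u,t)=c_iu+\rho\,p_\kappa(u+t/2,\,u-t/2).$$

Each $B_i$ is even in $t$. Put $r=2^{-1/\kappa}\in[1/2,1)$. There is a stationary point at

$$x=0,\qquad u_i=-\sqrt{c_i/(2\rho)}\ \ (i=1,2),\qquad u_3=(\rho r^3)^{-1/2}.$$

It tends to the origin as $\rho\to\infty$, uniformly in $\kappa$. This proves (i).

At this point $\partial_u^2B_i>0$ and $\partial_u\partial_tB_i=0$. Using (8) for $i=3$, we find

$$\partial_t^2B_1=\frac{\sqrt\rho}{\theta},\qquad\partial_t^2B_2=\theta\sqrt\rho,\qquad\partial_t^2B_3=-\frac{\kappa+1}{4}\sqrt{\rho r^3}.$$

By the Cauchy–Schwarz inequality, the Hessian is positive definite if

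$$\frac{\kappa+1}{4}\big[(1-\theta)^2\theta+\theta\big]<1.$$

This holds when $(\kappa+1)\theta\le1$, which proves (ii).

For (iii), take (3) with $\alpha=1/2$, $m=1$, $t_1=x_1$, $c_1=-1$, $f_0=x_2/4$ and $g=(x_2-x_1,\,x_2+x_1)$. By (4), every multiplier at the origin has $\pi_1,\eta_1\le-1/4$. The subproblem is to minimize $B_3(u,x_1)+x_2/4$ subject to $x_2\ge|x_1|$. Locally $B_3(u,x_1)\ge B_3(u,0)-Cx_1^2$, with $C$ depending on $\rho$ and $\kappa$. So $x=0$, $u=(\rho r^3)^{-1/2}$ is a strict local minimizer. ∎

The cone $\mathcal K_M$ cannot be reduced by any consistent choice of penalty, relaxation or smoothing.

**Proposition 4.5** *For each $(\pi,\eta)\in\mathcal K_M$ there is an MPEC with $n=m=1$, $l=0$, $F=x$ and $C^\infty$ objective, whose unique multiplier at the origin is $(\pi,\eta)$, with the following property. Let $P_k:\mathbb R^2\to(-\infty,\infty]$ be lower semicontinuous and epi-converge to the indicator function of $\mathcal C$. Then the functions $f+P_k(y,x)$ have local minimizers converging to the origin.*

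**Proof.** Every strict local minimizer of $f$ on $\mathcal C$ is a limit of local minimizers of $f+P_k$. To see this, minimize over a small closed disc about the point. By epi-convergence, each accumulation point of the minimizers lies in $\mathcal C$ and has no larger value of $f$, so it is the centre.

If $\pi,\eta\ge0$, apply this to $f=\pi y+\eta x+x^2+y^2$. If $\pi<0=\eta$, take $f=\pi y+q(x)$, with $q$ as in Section 3.3. The points $y=0$, $x=1/j$ are strict local minimizers on $\mathcal C$, and a diagonal argument applies. The remaining case is symmetric. ∎

## 5 Arbitrary Closed Sets

The same principle applies to the problem

$$\min_z\ f(z)\quad\text{subject to}\quad G(z)\in D,\tag{13}$$

where $f$ and $G$ are $C^2$, and $D\subset\mathbb R^s$ is any nonempty closed set. This includes conic complementarity, cardinality and rank constraints.

A *proximal normal* to $D$ at $w$ is a nonnegative multiple of $u-w$, where $w$ is a nearest point of $D$ to $u$. The limiting normal cone $N_D(u^*)$ consists of the limits of proximal normals at points $w\to u^*$ [17]. A feasible $z^*$ is M-stationary for (13) if

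$$-\nabla f(z^*)\in G'(z^*)^TN_D(G(z^*)).$$

Fix a $C^\infty$ probability density $\chi$ supported in the unit ball. For $\rho,\kappa\ge1$ define

$$P_{\rho,\kappa}(u)=-\frac1{\rho\kappa}\log\int\exp\Big(-\tfrac12\rho^2\kappa\,\operatorname{dist}(u-\zeta/\rho,D)^2\Big)\chi(\zeta)\,d\zeta .\tag{14}$$

This is a log-exponential convolution, of the kind used in [3], applied to the quadratic penalty. It is $C^\infty$ and depends only on $D$ and the parameters. It lies between the minimum and the maximum of $\frac\rho2\operatorname{dist}(\cdot,D)^2$ on the ball of radius $1/\rho$ about $u$.

**Theorem 5.1** *Let $\rho_k,\kappa_k\to\infty$ and $\varepsilon_k\to0$, and put $\Theta_k=f+P_{\rho_k,\kappa_k}\circ G$. Suppose that $z^k\to z^*$, that $G(z^*)\in D$, and that*

$$\|\nabla\Theta_k(z^k)\|\le\varepsilon_k,\qquad\nabla^2\Theta_k(z^k)\succeq-\rho_kI.$$

*Then there are points $w^k\to G(z^*)$ in $D$, and proximal normals $v^k$ at $w^k$, such that*

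$$\|\nabla f(z^k)+G'(z^k)^Tv^k\|\le\varepsilon_k+C/\sqrt{\kappa_k}.\tag{15}$$

*Consequently $z^*$ is M-stationary if either*

*(a) $N_D(G(z^*))\cap\ker G'(z^*)^T=\{0\}$; or*

*(b) $G$ is affine and $D$ is a finite union of polyhedra.*

**Proof.** Drop the index $k$, and write $P=P_{\rho,\kappa}$, $u=G(z)$ and $J=G'(z)$. Let $\mathbb E$ denote expectation for the probability density proportional to the integrand in (14). For almost every $\zeta$, the point $u-\zeta/\rho$ has a unique nearest point $w(\zeta)$ in $D$. The vector

$$v(\zeta)=\rho\,(u-\zeta/\rho-w(\zeta))$$

is a proximal normal at $w(\zeta)$. Moreover,

$$\|v(\zeta)\|\le\rho\operatorname{dist}(u,D)+1\le C\rho,\qquad\|w(\zeta)-u\|\le\operatorname{dist}(u,D)+2/\rho.\tag{16}$$

For any $d$, bounding the distance by the distance to $w(\zeta)$ gives

$$\tfrac\rho2\operatorname{dist}(u+d-\zeta/\rho,D)^2\le\tfrac\rho2\operatorname{dist}(u-\zeta/\rho,D)^2+v(\zeta)^Td+\tfrac\rho2\|d\|^2.$$

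Substituting in (14), we obtain

$$P(u+d)\le P(u)+\tfrac\rho2\|d\|^2-\frac1{\rho\kappa}\log\mathbb E\,e^{-\rho\kappa\,v^Td}.$$

Both sides are smooth in $d$, and they agree at $d=0$. Comparing derivatives there gives

$$\nabla P(u)=\mathbb Ev,\qquad\nabla^2P(u)\preceq\rho I-\rho\kappa\operatorname{Cov}(v).$$

By the chain rule and (16),

$$-\rho I\preceq\nabla^2\Theta(z)\preceq C\rho I-\rho\kappa\,J^T\operatorname{Cov}(v)J.$$

Taking traces yields $\mathbb E\|J^T(v-\mathbb Ev)\|^2\le C/\kappa$. Some $\zeta$ therefore satisfies $\|J^T(v(\zeta)-\mathbb Ev)\|^2\le C/\kappa$. Since $\nabla\Theta=\nabla f+J^T\mathbb Ev$, this proves (15), and (16) gives $w^k\to G(z^*)$.

Under (a), normalizing in (15) shows that $\{v^k\}$ is bounded, and we take a limit. Under (b), $v^k\in N_D(G(z^*))$ for large $k$. This cone is a finite union of polyhedral cones, so its image under the constant matrix $J^T$ is closed. ∎

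Condition (15) gives asymptotic M-stationarity in the sense of [15], and it uses no constraint qualification.

Gradient consistency, the usual requirement on a smoothing, concerns Clarke's generalized gradient [4]. The next result is a counterpart for the limiting normal cone.

**Corollary 5.2** *Let $P_k=P_{\rho_k,\kappa_k}$ with $\rho_k,\kappa_k\to\infty$. For every closed set $D$ and every $u^*\in D$,*

$$N_D(u^*)=\Big\{\lim_k\nabla P_k(u^k):\ u^k\to u^*,\ \ \nabla^2P_k(u^k)\succeq-\rho_kI\text{ for all large }k\Big\}.$$

**Proof.** If $v$ belongs to the right-hand side, apply Theorem 5.1(a) with $G$ the identity and $f(u)=-v^Tu$. This gives $v\in N_D(u^*)$.

Conversely, let $v$ be a proximal normal at $w$. For large $K$, the function

$$h(u)=-v^T(u-w)+K\|u-w\|^2$$

has $w$ as its unique minimizer on $D$. By the bounds on $P_k$ stated after (14), the minimizers $u^k$ of $h+P_k$ converge to $w$. They satisfy $\nabla P_k(u^k)\to v$ and $\nabla^2P_k(u^k)\succeq-2KI$. A diagonal argument extends this to limits of proximal normals. ∎

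## 6 Concluding Remarks

Without the MPEC-LICQ, no smoothing by equations guarantees M-stationarity, even at exact local minimizers. A smooth penalty with separated scales does guarantee it at feasible, quasinormal accumulation points, using only inexact second-order information. By Proposition 4.5, no stronger sign rule can hold for all limits of local minimizers. The remaining gap to piecewise stationarity therefore has to be closed by extra hypotheses or by information beyond local minimality of the subproblems.

The counterexamples violate the MPEC-LICQ, as they must, and we make no claim about how often such failures occur in applications. The convergence theorems assume that an accumulation point exists. Large values of $\rho$ and $\kappa$ make the subproblems ill conditioned, and we have not tested the method numerically. An augmented Lagrangian version that keeps $\rho$ moderate would be worth studying.

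## References

[1] R. Andreani, L.D. Secchin and P.J.S. Silva, *Convergence properties of a second order augmented Lagrangian method for mathematical programs with complementarity constraints*, SIAM J. Optim., 28 (2018), pp. 2574–2600.

[2] M. Benko and H. Gfrerer, *An SQP method for mathematical programs with complementarity constraints with strong convergence properties*, Kybernetika, 52 (2016), pp. 169–208.

[3] P. Chaudhari, A. Oberman, S. Osher, S. Soatto and G. Carlier, *Deep relaxation: partial differential equations for optimizing deep neural networks*, Res. Math. Sci., 5 (2018), article 30.

[4] X. Chen, *Smoothing methods for nonsmooth, nonconvex minimization*, Math. Programming, 134 (2012), pp. 71–99.

[5] M. Fukushima and J.S. Pang, *Convergence of a smoothing continuation method for mathematical programs with complementarity constraints*, in Ill-Posed Variational Problems and Regularization Techniques, Springer, Berlin, 1999, pp. 99–110.

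[6] X.M. Hu and D. Ralph, *Convergence of a penalty method for mathematical programming with complementarity constraints*, J. Optim. Theory Appl., 123 (2004), pp. 365–390.

[7] X. Jia, C. Kanzow, P. Mehlitz and G. Wachsmuth, *An augmented Lagrangian method for optimization problems with structured geometric constraints*, Math. Programming, 199 (2023), pp. 1365–1415.

[8] H. Jiang and D. Ralph, *Smooth SQP methods for mathematical programs with nonlinear complementarity constraints*, manuscript, December 1997, revised January 2000.

[9] A. Kadrani, J.-P. Dussault and A. Benchakroun, *A new regularization scheme for mathematical programs with complementarity constraints*, SIAM J. Optim., 20 (2009), pp. 78–103.

[10] C. Kanzow and A. Schwartz, *Mathematical programs with equilibrium constraints: enhanced Fritz John-conditions, new constraint qualifications, and improved exact penalty results*, SIAM J. Optim., 20 (2010), pp. 2730–2753.

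[11] C. Kanzow and A. Schwartz, *A new regularization method for mathematical programs with complementarity constraints with strong convergence properties*, SIAM J. Optim., 23 (2013), pp. 770–798.

[12] C. Kanzow and A. Schwartz, *The price of inexactness: convergence properties of relaxation methods for mathematical programs with complementarity constraints revisited*, Math. Oper. Res., 40 (2015), pp. 253–275.

[13] S. Lämmel and V. Shikhman, *Solving mathematical programs with complementarity constraints by disjunctive regularizations*, arXiv:2605.29757, 2026.

[14] J.-M. Lasry and P.-L. Lions, *A remark on regularization in Hilbert spaces*, Israel J. Math., 55 (1986), pp. 257–266.

[15] P. Mehlitz, *Asymptotic stationarity and regularity for nonsmooth optimization problems*, J. Nonsmooth Anal. Optim., 1 (2020), article 6575.

[16] J.J. Moré and D.C. Sorensen, *Computing a trust region step*, SIAM J. Sci. Statist. Comput., 4 (1983), pp. 553–572.

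[17] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[18] H. Scheel and S. Scholtes, *Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity*, Math. Oper. Res., 25 (2000), pp. 1–22.

[19] S. Scholtes, *Convergence properties of a regularization scheme for mathematical programs with complementarity constraints*, SIAM J. Optim., 11 (2001), pp. 918–936.

[20] J. Wang, A. Themelis, I. Markovsky and P. Patrinos, *A Lasry–Lions envelope approach for mathematical programs with complementarity constraints*, arXiv:2507.04694, 2025.
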